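# Averaging of Decomposable Graphs in Less Than $2^n$ Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact Bayesian averaging over the decomposable graphs on $n$ nodes. Kangas, Niinimäki, and Koivisto (UAI 2015) solved the problem in $O(n^3 3^n)$ time and $O(n3^n)$ space for priors that weight each graph by its number of rooted junction trees, and asked whether significantly less space suffices. We give a deterministic algorithm that runs in $O(n^2 3^n)$ time and $O(1.8^n)$ space. Its working memory is thus exponentially smaller than even a table of the $2^n$ local scores. The algorithm also handles priors without the junction tree weighting, such as the uniform prior. It is one point of a tradeoff that extends down to $2^{n/2+o(n)}$ space. In $O(1.8^n)$ space we also obtain the posterior probability of any set of edges, and exact samples from the posterior.

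## 1 INTRODUCTION

In a *decomposable graphical model* the joint distribution factorizes over the cliques and separators of a chordal graph. Under standard parameter priors the marginal likelihood factorizes in the same way (Dawid and Lauritzen 1993). Bayesian learning of the graph therefore calls for summing a product of local scores over all chordal graphs on $n$ nodes.

Kangas et al. (2014) solved the maximization version of this problem by dynamic programming (DP) in $O(4^n)$ time and $O(3^n)$ space. Kangas et al. (2015) solved the summation version in $O(n^3 3^n)$ time and $O(n3^n)$ space, counting each graph once per rooted junction tree, and singled out the space requirement as an open question. As far as we know, no published algorithm for general scores has reduced the base of this space bound while retaining the time bound. Branch and bound can save memory in maximization (Rantanen et al. 2017), but it does not compute the sum. Labeled chordal graphs can be counted in polynomial time (Hébert-Johnson et al. 2023), but the count relies on a symmetry among the nodes that scores do not have. For Bayesian networks and other permutation problems there are schemes that go below $2^n$ space, at the price of an exponential increase in time (Parviainen and Koivisto 2009, Koivisto and Parviainen 2010, Ameli et al. 2026, Dallant and Kozma 2026).

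In this paper we reduce the space to $O(1.8^n)$ with no increase in time (Sect. 3). Our first step is to write the sum as a coefficient of a power series and to extract it by inclusion–exclusion. This is an established way to save space (Karp 1982, Lokshtanov and Nederlof 2010, Nederlof 2013). The series comes from gluing chordal graphs along complete sets, as in Wormald (1985), and from the dissymmetry principle for trees, which Castellví et al. (2023) applied to chordal graphs. The result is one subproblem of size about $2^{|X|}$ for each node set $X$. This gives $O(n^2 2^n)$ space, and the subproblem for the full node set prevents anything better.

Getting below $2^n$ takes more work. The large subproblems account for an exponentially small share of the time, so we can afford a slower method for them. However, their recurrences are nonlinear and move both up and down in the subset lattice, so the schemes for permutation problems do not directly apply. We show that the sum is a stationary value of a certain functional, and deduce that the recurrences need only be solved to half of the degree. This is an algebraic counterpart of cutting a tree at its centroid. We combine it with a method that evaluates an arbitrary recurrence over the subsets of a $q$-set in about $2^{q/2}$ space.

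We then turn to sampling and to bounded clique size (Sect. 4), and end with limitations and open questions (Sect. 5).

## 2 PRELIMINARIES

Our terminology follows Kangas et al. (2015). For the standard properties of chordal graphs, see Lauritzen (1996). We write $[j]=\{1,\dots,j\}$ and $V=[n]$, and abbreviate $T\cup\{i\}$ and $T\setminus\{i\}$ by $T+i$ and $T-i$. Square brackets around a statement denote its indicator.

### 2.1 DECOMPOSABLE FUNCTIONS

A *clique* of a graph is a maximal complete set. A *junction tree* is a tree on the cliques in which the cliques containing any given node form a subtree. A graph has a junction tree exactly when it is chordal, or *decomposable*. The intersections of adjacent cliques, which may be empty, are the *separators*. Their multiset $\mathcal S$ is the same for all junction trees. We denote the set of cliques by $\mathcal C$.

For a complete set $S$, the cliques containing $S$ form a nonempty subtree. Hence
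$$
|\{C\in\mathcal C: S\subseteq C\}|-|\{S'\in\mathcal S: S\subseteq S'\}|=1, \tag{1}
$$
where separators are counted with multiplicity.

**Definition 1** (Kangas et al. 2015)**.** A function $\varphi$ of decomposable graphs is *decomposable* if
$$
\varphi(G)=\frac{\prod_{C\in\mathcal C}\varphi_{\mathrm c}(C)}{\prod_{S\in\mathcal S}\varphi_{\mathrm s}(S)}
$$
for real-valued *local components* $\varphi_{\mathrm c}$ and $\varphi_{\mathrm s}$, the latter nowhere zero. If $\tau(G)$ is the number of junction trees of $G$ and $\kappa(G)$ is its number of cliques, then $\varphi\tau\kappa$ is called *RPT-decomposable*. The *marginal* of a function is its sum over the decomposable graphs on $V$.

We put $a_T=\varphi_{\mathrm c}(T)$ and $b_T=1/\varphi_{\mathrm s}(T)$. The same product defines $\varphi(G)$ when the node set $V(G)$ is any nonempty subset of $V$.

### 2.2 COMPUTATIONAL MODEL

Like Kangas et al. (2015), we count arithmetic operations and stored numbers, and access the input through its local components. A query to a local component and an operation on an $O(n)$-bit index take unit time. Space means working memory.

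If the local components are supplied as a read-only table, the total memory of our algorithm is $O(2^n)$, linear in the input. In learning, they are typically computable from the data in polynomial time, and then no table is needed.

### 2.3 POWER SERIES AND INCLUSION–EXCLUSION

We use formal power series in $x_1,\dots,x_n$. We write $x^T=\prod_{v\in T}x_v$, and $[x^T]F$ for the coefficient of $x^T$ in $F$. The relation $F\equiv F'$ means equality modulo $x_1^2,\dots,x_n^2$. The *support* of a monomial is the set of indices of its variables. Its *$U$-degree* is its total degree in the variables indexed by $U$.

Let $F$ be a series in the variables indexed by a set $M$. Then
$$
[x^M]F=\sum_{Y\subseteq M}(-1)^{|M\setminus Y|}\,[y^{|M|}]\,F(y\mathbf 1_Y), \tag{2}
$$
where $y\mathbf 1_Y$ sets $x_v=y$ for $v\in Y$ and $x_v=0$ otherwise. Indeed, the alternating sum retains the monomials with support $M$, and $x^M$ is the only one of degree $|M|$.

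The *fast zeta transform* (Yates 1937) computes the sums $\sum_{Y'\subseteq Y}f(Y')$ for all $Y\subseteq M$ in place, with $O(|M|2^{|M|})$ additions.

## 3 EXACT AVERAGING

Our main result is the following.

**Theorem 1.** *The marginal of a given decomposable or RPT-decomposable function over $n$ nodes can be computed deterministically in $O(n^2 3^n)$ time and $O(1.8^n)$ space.*

It is a special case of a tradeoff:

**Theorem 2.** *For every fixed $\sigma\in[\sqrt2,2]$, these marginals can be computed deterministically in $\sigma^n2^{o(n)}$ space and*
$$
O(n^23^n)+\bigl(21.16\,\sigma^{-10/3}\bigr)^n\,2^{o(n)}
$$
*time.*

For $\sigma=1.799$ we have $\sigma^{10/3}>7.08$, so the second term is $O(2.99^n)$ and Theorem 1 follows. Other choices give, for example, $O(3.4^n)$ time in $3^{n/2+o(n)}$ space, and $O(6.7^n)$ time in $2^{n/2+o(n)}$ space.

We prove Theorem 2 in Sections 3.1–3.6. First we record a consequence. The corresponding bounds of Kangas et al. (2015) are $O(2^kn^33^n)$ time and $O(n3^n)$ space.

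**Corollary 3.** *Let a distribution be proportional to a given decomposable or RPT-decomposable function. The probability that $k\ge1$ specified edges are all present can be computed in $O(kn^23^n)$ time and $O(1.8^n)$ space.*

*Proof.* For $t\ne0$, multiply both $\varphi_{\mathrm c}(T)$ and $\varphi_{\mathrm s}(T)$ by $t$ once for each specified edge contained in $T$. By (1), this multiplies $\varphi(G)$ by $t$ once for each specified edge present in $G$. The marginal becomes a polynomial in $t$ of degree at most $k$, which we interpolate from $t=1,\dots,k+1$. The probability is the coefficient of $t^k$ divided by the value at $t=1$. □

### 3.1 A SYSTEM OF EQUATIONS

We treat two cases together. In the *graph case* the target is $Z=\sum_G\varphi(G)$, and in the *tree case* it is $Z=\sum_G\varphi(G)\tau(G)$.

The tree case suffices for RPT-decomposable functions. Replace each $a_T$ by $(1+\varepsilon)a_T$ and compute modulo $\varepsilon^2$. The coefficient of $\varepsilon$ in $Z$ is then the marginal of $\varphi\tau\kappa$. Once $a_T$ and $b_T$ are given, our algorithms divide only by integers, so this costs a constant factor.

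For each $T\subseteq V$ we introduce a series $L_T$ with zero constant term, subject to
$$
H_T=\sum_{S\subsetneq T}b_SL_S,\qquad A_T=\Theta_T(L_T)\,e^{H_T},\qquad N_T=\sum_{C\supsetneq T}x^{C\setminus T}A_C, \tag{3}
$$
$$
L_T=E_TN_T. \tag{4}
$$
Here $\Theta_T$, $E_T$, and a further function $\Psi_T$ are as follows.

| | graph case | tree case |
|---|---|---|
| $\Theta_T(\ell)$ | $a_T+\sum_{c\ge2}(1-c)\,b_T^{c-1}\ell^c/c!$ | $a_T$ |
| $E_T$ | $\exp(-H_T-b_TL_T)$ | $1$ |
| $\Psi_T(\ell,h)$ | $\Theta_T(\ell)\,e^h$ | $a_Te^h-b_T\ell^2/2$ |

Every term on the right of (4) has a factor $x^{C\setminus T}$ of positive degree. The system therefore has a unique solution, determined degree by degree. Define
$$
\Phi=\sum_{T\subseteq V}x^T\,\Psi_T(L_T,H_T).
$$

In the graph case, termwise differentiation gives $\Theta_T'(\ell)=-b_T\ell e^{b_T\ell}$. Consequently, in both cases,
$$
\partial_h\Psi_T(L_T,H_T)=A_T,\qquad \partial_\ell\Psi_T(L_T,H_T)=-b_TN_T. \tag{5}
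$$

**Lemma 4.** *In both cases, $Z=[x^V]\Phi$.*

*Proof.* We will define series $\bar L_T$ combinatorially, and use bars for the quantities obtained from them through (3), the table, and the definition of $\Phi$. It suffices to show that
$$
x^T\bar L_T\equiv x^T\bar E_T\bar N_T\ \text{ for all }T,\qquad\text{and}\qquad [x^V]\bar\Phi=Z. \tag{6}
$$
To see this, let $I_T$ be the monomial ideal $\{F:x^TF\equiv0\}$, and let $\mathfrak m=(x_1,\dots,x_n)$. Suppose that $L_S-\bar L_S\in I_S+\mathfrak m^r$ for all $S$, as is true for $r=1$. The term of $E_TN_T$ indexed by $C$ involves only series $L_S$ with $S\subseteq C$. It thus differs from its barred version by an element of $x^{C\setminus T}(I_C+\mathfrak m^r)\subseteq I_T+\mathfrak m^{r+1}$. By (6) and induction, $L_T-\bar L_T\in I_T$ for all $T$. Hence $\Phi\equiv\bar\Phi$.

*Tree case.* A tree of nonempty sets is a junction tree of a (unique) graph exactly when adjacent sets are incomparable and the sets containing any given node form a subtree. Let $\bar L_S$ be the sum of $\varphi(G)x^{V(G)\setminus S}$ over rooted junction trees whose root properly contains $S$, where $G$ is the graph of the tree.

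Deleting a root $C$ leaves an unordered collection of rooted junction trees. Each is attached through a separator $S\subsetneq C$, and their node sets outside $C$ are nonempty and disjoint. Conversely, every such collection can be attached to $C$. Thus the sum of $\varphi(G)x^{V(G)}$ over junction trees rooted at $C$ is congruent to $x^Ca_Ce^{\bar H_C}$. Summing over $C\supsetneq T$ gives the first part of (6).

Likewise, $x^Sb_S\bar L_S^2/2$ enumerates the junction trees with a marked edge whose separator is $S$. A tree has one more vertex than it has edges, which gives the second part.

*Graph case.* An *$S$-piece* is a decomposable graph on a disjoint union $S\cup K$, where $S$ is complete, $K$ is nonempty and connected, and every node of $S$ has a neighbor in $K$. Let $\bar L_S$ be the sum of $\varphi(G)x^K$ over all $S$-pieces $G$.

Consider a junction tree of an $S$-piece. The cliques meeting $K$ form a subtree, and so do the cliques containing any given $v\in S$. These subtrees intersect pairwise. By the Helly property of subtrees, some clique contains $S$ and meets $K$. It follows that every clique meets $K$. Every separator meets $K$ as well, since otherwise its tree edge would split $K$ into two nonempty parts with no edge between them.

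Now let $T$ be a complete set in a nonempty decomposable graph $G$. Each component $K_i$ of $G-T$, together with its neighborhood $S_i\subseteq T$, induces an $S_i$-piece $G_i$. Conversely, gluing pieces with $S_i\subseteq T$ to the complete set $T$ gives a decomposable graph, provided that the sets $K_i$ are disjoint from each other and from $T$. Call a piece *full* if $S_i=T$, and let $c(T)$ be the number of full pieces.

The cliques of $G$ are those of the pieces, together with $T$ if $c(T)=0$. Choose as a hub the clique $T$ if $c(T)=0$, and otherwise a clique containing $T$ in one full piece. Take a junction tree of every piece. For each piece not containing the hub, join a clique containing $S_i$ to the hub. This yields a junction tree of $G$ in which the new edges have separators $S_i$. Therefore
$$
\varphi(G)=\omega_T(c(T))\prod_{i:\,S_i=T}\varphi(G_i)\prod_{i:\,S_i\ne T}b_{S_i}\varphi(G_i), \tag{7}
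$$
where $\omega_T(0)=a_T$ and $\omega_T(c)=b_T^{c-1}$ for $c\ge1$. Note that $\Theta_T(\ell)=\sum_{c\ge0}(1-c)\,\omega_T(c)\,\ell^c/c!$.

No separator inside a piece equals $T$. So the same tree shows that $[T\in\mathcal C]$ minus the multiplicity of $T$ in $\mathcal S$ equals $1-c(T)$. By (1), every complete set $S$ satisfies
$$
\sum_{T\supseteq S,\ T\text{ complete}}(1-c(T))=1. \tag{8}
$$
Taking $S=\varnothing$ and using (7) gives $[x^V]\bar\Phi=Z$.

For the first part of (6), apply (8) to an $S$-piece. There $c(S)=1$, so only sets $T\supsetneq S$ contribute. A decomposable graph with a complete set $T\supsetneq S$ is an $S$-piece exactly when every component outside $T$ has a neighbor in $T\setminus S$. By (7),
$$
x^S\bar L_S\equiv\sum_{T\supsetneq S}x^T\,\Theta_T(\bar L_T)\exp\Bigl(\sum_{S'\subsetneq T,\ S'\not\subseteq S}b_{S'}\bar L_{S'}\Bigr).
$$
The exponent equals $\bar H_T-\bar H_S-b_S\bar L_S$, so the right side is $x^S\bar E_S\bar N_S$. □

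### 3.2 COMPUTING SLICES

We split the sums in (3) into steps, as in the fast zeta transform. For $0\le i\le n$ let
$$
D^i_T=\sum_{S\subseteq T,\ T\setminus S\subseteq[i]}b_SL_S,\qquad
P^i_T=\sum_{C\supseteq T,\ (C\setminus T)\cap[i]=\varnothing}x^{C\setminus T}A_C.
$$
Then
$$
D^0_T=b_TL_T,\qquad D^i_T=D^{i-1}_T+[i\in T]\,D^{i-1}_{T-i},\qquad H_T=D^n_T-D^0_T, \tag{9}
$$
$$
P^n_T=A_T,\qquad P^{i-1}_T=P^i_T+[i\notin T]\,x_iP^i_{T+i},\qquad N_T=P^0_T-A_T=\sum_{i\notin T}x_iP^i_{T+i}. \tag{10}
$$

A *specialization on* $W\subseteq V$ replaces each $x_v$ with $v\in W$ by one of at most $\sqrt n+2$ new variables, and replaces every other $x_v$ by zero. We discard the terms in which some new variable has exponent above $n$. A specialized series thus has $2^{O(\sqrt n\log n)}=2^{o(n)}$ coefficients.

For $Q\subseteq V\setminus W$, the *slice* of $Q$ consists of the specialized series $L_T$, $D^i_T$, and $P^i_T$ for all $i$ and all $T$ with $T\setminus W=Q$.

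**Lemma 5.** *Fix a specialization on $W$.*

*(a) The slice of $Q$ can be computed from the slices of the sets $Q-i$, $i\in Q$, in $2^{|W|+o(n)}$ time and space.*

*(b) The specialization of $\Phi$ can be computed in $2^{|W|+o(n)}$ time and space. With a single new variable, $O(n^22^{|W|})$ time and space suffice.*

*Proof.* Since $x_i$ becomes zero for $i\notin W$, the recurrence (10) stays within one slice. The recurrence (9) leaves the slice of $Q$ only when $i\in Q$, and then it refers to the slice of $Q-i$.

We proceed in rounds $r=0,1,\dots$. Round $r$ computes the homogeneous parts of degree $r$ for all sets $T$ of the slice, in this order:

1. $N_T$, by the last formula in (10), which needs only parts of degree $r-1$.
2. $L_T=E_TN_T$, which needs $E_T$ only below degree $r$, because $N_T$ has no constant term.
3. $D^0_T,\dots,D^n_T$ and $H_T$, by (9).
4. $E_T$ and $A_T$.
5. $P^n_T,\dots,P^0_T$, by (10).

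For step 4, let $\Delta$ be the derivation that multiplies each homogeneous part by its degree. We use the identity $\Delta e^F=e^F\Delta F$ and, in the graph case, $\Delta\Theta_T(L_T)=-b_TL_Te^{b_TL_T}\Delta L_T$. If we store a constant number of intermediate products for each $T$, every new homogeneous part is a sum of $O(r+1)$ products of known parts.

With one new variable there are $n+1$ rounds, each costing $O(n)$ operations per set, and we store $O(n^2)$ numbers per set. In general both costs are $2^{o(n)}$ per set. Finally, only the sets $T\subseteq W$ contribute to the specialization of $\Phi$. They form the slice of $\varnothing$, which depends on no other slice. □

By (2) and Lemma 5(b), we can already compute $Z$ in $\sum_{X\subseteq V}O(n^22^{|X|})=O(n^23^n)$ time and $O(n^22^n)$ space. The remaining subsections deal with the large sets $X$.

### 3.3 HALVING THE DEGREE

Generating functions of trees are known to arise as stationary values; see Jackson et al. (2016). We need a version for our system in which every term involves only a set $T$ and the sets $T-i$.

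Introduce independent arguments $\ell_T$, $d^i_T$, and $p^i_T$ for $T\subseteq V$ and $1\le i\le n$, and abbreviate $d^0_T=b_T\ell_T$. Let
$$
\Lambda_T=\Psi_T(\ell_T,\,d^n_T-d^0_T)+\sum_{i=1}^np^i_T\bigl(d^{i-1}_T+[i\in T]\,d^{i-1}_{T-i}-d^i_T\bigr),\qquad
\Lambda=\sum_Tx^T\Lambda_T.
$$
The *true values* of the arguments are $L_T$, $D^i_T$, and $P^i_T$. By (9), they give $\Lambda=\Phi$.

Fix a set $U\subseteq V$ of size $m$. The *truncated value* of an argument with subscript $T$ is obtained from its true value by deleting all monomials of $U$-degree greater than $(m-|T\cap U|)/2$.

**Lemma 6.** *At the truncated values, $\Lambda$ agrees with $\Phi$ on all monomials of $U$-degree at most $m$.*

*Proof.* We first show that all first partial derivatives of $\Lambda$ vanish at the true values. For $p^i_T$ this is (9).

Consider the summands with index $i$ in all the $\Lambda_T$. In them, the total coefficient of $d^{i-1}_T$ is
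$$
x^Tp^i_T+[i\notin T]\,x^{T+i}p^i_{T+i},
$$
which equals $x^TP^{i-1}_T$ at the true values, by (10). Together with (5), this gives
$$
\begin{aligned}
\partial\Lambda/\partial d^i_T&=x^T(P^i_T-P^i_T)=0\qquad(1\le i<n),\\
\partial\Lambda/\partial d^n_T&=x^T(A_T-P^n_T)=0,\\
\partial\Lambda/\partial \ell_T&=x^Tb_T(-N_T-A_T+P^0_T)=0.
\end{aligned}
$$

Now expand $\Lambda$ around the true values, in powers of the errors caused by truncation. The errors have no constant term, so the Taylor expansion is valid formally. Its linear part vanishes. Every remaining nonconstant term of the expansion is a multiple of some $x^T$ and of two errors, not necessarily distinct, whose subscripts are subsets of $T$. Every monomial of such an error has $U$-degree greater than $(m-|T\cap U|)/2$. Every monomial of the term therefore has $U$-degree greater than $m$. □

### 3.4 RECURRENCES OVER SUBSETS IN SQUARE-ROOT SPACE

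Lemma 5(a) is a nonlinear recurrence over subsets. We evaluate it by recomputation, using the standard greedy covering argument (Lovász 1975) to limit the number of recursive calls.

**Lemma 7.** *Let $|Q|=q$. Suppose that each $T\subseteq Q$ has a record, which can be computed in time and space $B\ge1$ from the records of the sets $T-i$, $i\in T$. Then the record of $Q$ can be computed in $O(3.66^qB)$ time and $2^{q/2+o(q)}B$ space.*

*Proof.* Put $s=\lfloor0.11q\rfloor$ and $j=\lceil\sqrt q\rceil$. We may assume that $q$ is so large that $s\ge2j$. The binary entropy of $0.11$ is $0.49991\ldots<1/2$, so $\sum_{i\le s}\binom qi\le2^{q/2}$.

The following procedure returns the records of $T\setminus R$ for all $R\subseteq T$ with $|R|\le s$. We call it with $T=Q$.

> **Subroutine: Table$(T)$**
>
> If $|T|\le q/2$, compute the records of all subsets of $T$ in order of increasing size.
>
> Otherwise let $\mathcal R$ be the family of all $s$-subsets of $T$. While $\mathcal R$ is nonempty, find a $j$-set $J\subseteq T$ that is contained in as many members of $\mathcal R$ as possible, and call Table$(T\setminus J)$. For every $R\in\mathcal R$ containing $J$, copy the record of $T\setminus R$ from the result and remove $R$ from $\mathcal R$. Then discard the result.
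>
> When $\mathcal R$ is empty, use the recurrence to compute the records of $T\setminus R$ for $|R|=s-1,\dots,0$.

The copied records are available, because $T\setminus R$ omits only $s-j$ elements of $T\setminus J$. The recursion has depth $h=\lceil q/(2j)\rceil$, and each active call holds $O(2^{q/2})$ records. This proves the space bound.

Let $t=|T|>q/2$. By averaging over $J$, each iteration removes at least a fraction $\beta=\binom sj/\binom tj$ of $\mathcal R$. Since initially $|\mathcal R|\le2^q$, the number of iterations is at most
$$
\lceil q/\beta\rceil\le 2q\,\frac{t(t-1)\cdots(t-j+1)}{(s-j)^j}.
$$
We have $hj=q/2+O(\sqrt q)$ and $s-j=0.11q-O(\sqrt q)$. By Stirling's formula, the total number of calls is at most
$$
(h+1)(2q)^h\frac{q!}{(q-hj)!\,(s-j)^{hj}}=\Bigl(\frac{2}{0.11\,e}\Bigr)^{q/2}2^{o(q)}.
$$
We find $J$ by trying all $\binom tj=2^{o(q)}$ candidates, and charge this work to the call that follows. Each call then costs $2^{q/2+o(q)}B$ time. The time bound follows from $4/(0.11e)<13.38<3.66^2$. □

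### 3.5 COMPUTING PARTIAL COEFFICIENTS

In Lemma 5 every node of $W$ doubles the space. We now handle a chosen set $U$ of nodes at a factor of only $\sqrt2$ per node.

**Lemma 8.** *Let $X$ and $U$ be disjoint subsets of $V$, and let $m=|U|$. In $\Phi$, replace each $x_v$ with $v\in X$ by one of at most $\sqrt n+1$ new variables, and set $x_v=0$ for $v\notin X\cup U$. Then the coefficient of $x^U$, up to exponent $n$ in each new variable, can be computed in $2^{|X|+o(n)}\,6.6^m$ time and $2^{|X|+m/2+o(n)}$ space.*

*Proof.* By Lemma 6 we may replace $\Phi$ by $\sum_Tx^T\Lambda_T$ at the truncated values. Only sets $T\subseteq X\cup U$ contribute. We group them by $Q=T\cap U$ and process one group at a time.

Fix $Q$, and put $q=|Q|$, $M=U\setminus Q$, and $\mu=|M|$. As $x^T$ contains the factor $x^Q$, our task is to find $[x^M]\Lambda_T$ for all $T$ with $Q\subseteq T\subseteq Q\cup X$, after setting $x_v=0$ for $v\in Q$.

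These $\Lambda_T$ have $2^{|X|}n^{O(1)}$ arguments in total. The subscript of each argument meets $U$ in $Q$ or in some $Q-i$. Its truncated value therefore has $M$-degree at most $(\mu+1)/2$.

Let $F$ be the true value of one of these arguments, after the substitutions made so far. Let $F_r$ be its part of $M$-degree $r$. For $Y\subseteq M$, let $F_r(Y)$ be the result of setting $x_v=[v\in Y]$ for $v\in M$. Under the substitution $y\mathbf 1_Y$, the truncated value becomes $\sum_ry^rF_r(Y)$, summed over the retained degrees. By (2), it is thus enough to produce, for each $Y\subseteq M$ in turn, all the values $F_r(Y)$ with $r\le(\mu+1)/2$.

*Small sets.* Call $Y'\subseteq M$ *small* if $|Y'|\le(\mu+1)/2$. For a small $Y'$, extend the substitution on $X$ to a specialization on $X\cup Y'$, by sending the variables of $Y'$ to one further variable $y$. The values $F_r(Y')$ are coefficients of $y^r$ in the slices of $Q$ and of the sets $Q-i$. By Lemmas 5(a) and 7, we obtain them all in
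$$
2^{|X|+|Y'|+o(n)}\,3.66^q\ \text{ time}\qquad\text{and}\qquad 2^{|X|+|Y'|+q/2+o(n)}\ \text{ space}. \tag{11}
$$
Since $|Y'|+q/2\le(m+1)/2$, the space is within the claimed bound.

*Arbitrary sets.* By Möbius inversion, the monomials of $F_r$ whose support in $M$ is exactly $R$ have total coefficient $\sum_{Y'\subseteq R}(-1)^{|R\setminus Y'|}F_r(Y')$. Only supports of size at most $r$ occur. Summing over the sets $R\subseteq Y$ with $|R|\le r$ gives
$$
F_r(Y)=\sum_{j=0}^{\min\{r,|Y|\}}\ \Biggl(\sum_{i=0}^{r-j}(-1)^i\binom{|Y|-j}{i}\Biggr)\sum_{Y'\subseteq Y,\ |Y'|=j}F_r(Y'). \tag{12}
$$
Every $Y'$ on the right is small.

We evaluate the last sum in (12) by the split zeta transform of Björklund et al. (2010). Partition $M$ into $M_1$ and $M_2$ with $|M_2|=\min\{\mu,\lceil m/2\rceil\}$. For each $Y_1\subseteq M_1$ make the following pass.

1. Create a table of zeros indexed by $(F,r,j,Y_2)$, where $Y_2\subseteq M_2$.
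2. For each small $Y'\subseteq Y_1\cup M_2$, compute all values $F_r(Y')$ as above, and add each to the entry $(F,r,|Y'|,Y'\cap M_2)$.
3. Apply the fast zeta transform in the index $Y_2$.
4. The table now holds the last sum of (12) for every $Y=Y_1\cup Y_2$. Compute the values $F_r(Y)$ and accumulate the contributions of these sets $Y$ to (2).

The table takes $2^{|X|+m/2+o(n)}$ space, which is reused between passes and between sets $Q$.

*Time.* There are at most $2^\mu$ small sets. By (11), step 2 takes $2^{|X|+o(n)}3.66^q(2\sqrt2)^\mu$ time, and this bound also covers the other steps. The number of passes is $2^{|M_1|}\le1+2^{\mu-m/2}$. Summing over $Q$, the total time is $2^{|X|+o(n)}$ times
$$
\sum_{q+\mu=m}\binom mq3.66^q(2\sqrt2)^\mu\bigl(1+2^{\mu-m/2}\bigr)
=\bigl(3.66+2\sqrt2\bigr)^m+\Bigl(\frac{3.66+4\sqrt2}{\sqrt2}\Bigr)^m.
$$
The two bases are below $6.49$ and $6.59$, respectively. □

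### 3.6 TIME AND SPACE REQUIREMENTS

It remains to divide the terms of (2) between Lemma 5 and Lemma 8. This needs some care. Formula (2) tracks only the total degree, whereas Lemma 8 fixes the exponent of every variable in $U$, so mixing the two disturbs the cancellations. We repair them with a correction term that involves only the sets near the dividing line.

*Proof of Theorem 2.* Let $g=\lceil\sqrt n\rceil$. Partition $V$ into $k\le\sqrt n+1$ consecutive intervals $V_1,\dots,V_k$ of size at most $g$. The *cut points* are $0$ and the right endpoints of the intervals. The *profile* of a monomial is the vector of its $V_i$-degrees. Let $\mathbf d^*=(|V_1|,\dots,|V_k|)$. Below, $\mathbf d$ ranges over the profiles of total degree $n$.

For $X\subseteq V$, let $c_{\mathbf d}(X)$ be the sum of the coefficients in $\Phi$ of the monomials with profile $\mathbf d$ and support contained in $X$. Put $c(X)=\sum_{\mathbf d}c_{\mathbf d}(X)$ and $\operatorname{sgn}X=(-1)^{n-|X|}$. By Lemma 5(b), we can compute $c(X)$ in $O(n^22^{|X|})$ time and space. Using one new variable per interval, we can compute all the $c_{\mathbf d}(X)$ in $2^{|X|+o(n)}$ time and space. Lemma 4 and the argument for (2) give
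$$
Z=\sum_{X\subseteq V}\operatorname{sgn}X\cdot c_{\mathbf d^*}(X).
$$

Let $\theta=n\log_2\sigma$, so that $\theta\ge n/2$. For a cut point $j$ define
$$
\eta_j(X)=|X\cap[j]|+(n-j)/2.
$$
Call $X$ *low* if $\eta_j(X)<\theta$ for all cut points $j$, and *high* otherwise. Subsets of low sets are low. Taking $j=n$ shows that a low set has fewer than $\theta$ elements.

For each $\mathbf d\ne\mathbf d^*$, fix an interval $V(\mathbf d)$ whose degree in $\mathbf d$ is less than its size. Every monomial with profile $\mathbf d$ misses a variable of $V(\mathbf d)$. Hence the terms $\operatorname{sgn}X\cdot c_{\mathbf d}(X)$ sum to zero when $X\setminus V(\mathbf d)$ is fixed and $X\cap V(\mathbf d)$ varies. The sets $X$ for which $X\cup V(\mathbf d)$ is low form a union of such groups, and they are all low. It follows that $Z=Z_1-Z_2+Z_3$, where
$$
\begin{aligned}
Z_1&=\sum_{X\text{ low}}\operatorname{sgn}X\cdot c(X),\\
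Z_2&=\sum_{X\text{ low}}\ \ \sum_{\mathbf d\ne\mathbf d^*:\ X\cup V(\mathbf d)\text{ high}}\operatorname{sgn}X\cdot c_{\mathbf d}(X),\\
Z_3&=\sum_{X\text{ high}}\operatorname{sgn}X\cdot c_{\mathbf d^*}(X).
\end{aligned}
$$

We bound the time spent on $Z_2$ and $Z_3$ in terms of
$$
\Gamma=\sum_{j}\ \sum_{X_0\subseteq[j]:\ \eta_j(X_0)\ge\theta-g}2^{|X_0|}\,6.6^{\,n-j},
$$
where $j$ runs over the cut points. Enumerating and classifying the sets takes $2^nn^{O(1)}$ time and polynomial space, which is negligible.

*Computing $Z_1$.* We evaluate the terms one by one. This takes $O(n^23^n)$ time and $O(n^22^\theta)$ space.

*Computing $Z_2$.* A set $X$ that contributes is low and satisfies $\eta_j(X)\ge\theta-g$ for some $j$. For each such set we compute all $c_{\mathbf d}(X)$, in $2^{\theta+o(n)}$ space. The sum of $2^{|X|}$ over the sets with $X\cap[j]=X_0$ is $2^{|X_0|}3^{n-j}$. The time is therefore at most $2^{o(n)}\Gamma$.

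*Computing $Z_3$.* Group the high sets $X$ by the first cut point $j$ with $\eta_j(X)\ge\theta$, and by $X_0=X\cap[j]$. With $U=V\setminus[j]$, the group consists of all sets $X_0\cup Y$ with $Y\subseteq U$.

The alternating sum over $Y$ retains the monomials that contain every variable of $U$. Since $U$ is a union of intervals, a monomial with profile $\mathbf d^*$ has $U$-degree $|U|$, so each of these variables then occurs exactly once. Apply Lemma 8 to $X_0$ and $U$, with a new variable $z_i$ for each interval $V_i\subseteq[j]$. The contribution of the group is $(-1)^{j-|X_0|}$ times the coefficient of $\prod_{V_i\subseteq[j]}z_i^{|V_i|}$ in the output.

The total time is at most $2^{o(n)}\Gamma$, and the space for a group is $2^{\eta_j(X_0)+o(n)}$. If $j=0$, then $\eta_j(X_0)=n/2\le\theta$. Otherwise the value at the preceding cut point is below $\theta$, and so $\eta_j(X_0)<\theta+g/2$. The space is thus $2^{\theta+o(n)}$.

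*Bounding $\Gamma$.* Let $\lambda=10/3$. Multiplying each term of $\Gamma$ by $2^{\lambda(\eta_j(X_0)-\theta+g)}\ge1$ and extending the sum to all $X_0\subseteq[j]$ gives
$$
\Gamma\le2^{\lambda g}\sigma^{-\lambda n}\sum_j\bigl(1+2^{1+\lambda}\bigr)^j\bigl(6.6\cdot2^{\lambda/2}\bigr)^{n-j}.
$$
Here $1+2^{13/3}<21.16$ and $6.6\cdot2^{5/3}<20.96$. Hence $\Gamma\le(21.16\,\sigma^{-10/3})^n2^{o(n)}$. As $2^\theta=\sigma^n$, both claimed bounds follow. □

## 4 SAMPLING AND SMALL CLIQUES

The samplers of Kangas et al. (2015) backtrack through DP tables with about $3^n$ entries, and they are fast once the tables are built. When the tables do not fit in memory, we can still sample exactly by repeated averaging.

**Corollary 9.** *A graph can be drawn exactly from a distribution proportional to a given decomposable or RPT-decomposable function in $O(n^63^n)$ time and $O(1.8^n)$ space, using $\binom n2$ biased coin flips.*

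*Proof.* Decide the node pairs one at a time, each according to its conditional probability given the earlier decisions. This probability is a ratio of two sums, each over the graphs that contain some prescribed edges and avoid some others. We forbid an edge $e$ by multiplying $\varphi_{\mathrm c}(T)$ by $[e\not\subseteq T]$, following Kangas et al. (2015). We require edges by the interpolation in Corollary 3. Each of the $\binom n2$ decisions thus needs $O(n^2)$ marginals. □

Kangas et al. (2015) also proposed exploiting a bound on the clique size. With a constant bound, polynomial space is enough.

**Proposition 10.** *Let $w$ be a constant, and suppose that $\varphi_{\mathrm c}(T)=0$ whenever $|T|>w$. Then the marginals of $\varphi$ and $\varphi\tau\kappa$ can be computed in $O(n^{w+2}2^n)$ time and $O(n^{w+2})$ space.*

*Proof.* Downward induction on $|T|$ in (3) and (4) shows that $N_T=L_T=A_T=0$ for $|T|>w$. For these sets, $P^i_T$ and $\Psi_T(L_T,H_T)$ vanish as well. The recurrence (9) refers only to subsets of $T$. We may therefore restrict the computation in Lemma 5(b) to the $O(n^w)$ sets of size at most $w$, at a cost of $O(n^2)$ per set. We do this for each of the $2^n$ terms of (2). □

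## 5 CONCLUDING REMARKS

We have shown that exact averaging over decomposable graphs needs neither the $3^n$ entries of the DP tables nor the $2^n$ entries of a score table. Space $O(1.8^n)$ suffices at a running time of $O(n^23^n)$. This answers the question of Kangas et al. (2015) as far as space is concerned.

The results are theoretical, and we report no experiments. The subexponential factors in Sections 3.4–3.6 are large. For moderate $n$, the natural candidate for implementation is the $O(n^22^n)$-space algorithm of Sect. 3.2, whose $2^n$ subproblems can be solved in parallel. All our algorithms use subtraction, so an implementation must attend to numerical precision, and they do not carry over directly to maximization.

Two questions remain open. Can the base $3$ of the running time be lowered? Can the marginal be computed in single-exponential time and polynomial space when the clique size is unbounded?
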